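# Sharp Robustness Bounds for Every $f$-Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A publisher designs a privacy mechanism from $n$ samples of a private feature $S$ and a public feature $X$, and measures leakage and utility by an $f$-information. Wang, Diaz, Calmon and Sankar bounded the gap between the empirical and true guarantees for locally Lipschitz $f$, with constants that diverge as the least likely symbol becomes rare. This paper gives bounds for every convex $f$ that is finite at zero, with no pre-processing and no assumption on the marginals. No estimator improves on them beyond universal constants. This optimality holds for utility when $|\mathcal X|\ge5$, and for leakage when, in addition, $|\mathcal S|\le|\mathcal X|$ and $n\ge|\mathcal S||\mathcal X|$. In particular, leakage can be certified at a distribution-free rate $n^{-1/2}$ exactly when $f(t)-f(0)=O(t^{1/2})$ at zero and $f(t)=O(t^{3/2})$ at infinity. The utility cost of privacy over an $\ell_1$-ball is also bounded from both sides, and a different neighborhood is shown to be polynomially cheaper for some $f$.

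## I. Introduction

A privacy mechanism fitted to a sample is deployed on the population. Its designer therefore needs to know how far the empirical leakage and utility can be from the true ones. Since the mechanism depends on the sample, the answer should hold for all mechanisms at once.

Extending a result for $\chi^2$-information [3], Wang, Diaz, Calmon and Sankar [1, Thm. 1] answered this question for locally Lipschitz $f$. Their bounds have order $(L/m)\sqrt{|\mathcal S||\mathcal X|/n}$. Here $m$ is a smallest marginal probability and $L$ is a Lipschitz constant of $f$, which may itself grow as symbols become rare. They merge rare symbols to control these constants. The journal version [2] covers more leakage measures, again through a Lipschitz constant times the $\ell_1$ estimation error. Mutual information is treated in [4] and pointwise maximal leakage in [5]. For the divergence between a single pair of distributions, [6] gives distribution-free bounds with a $\log n$ factor under regularity conditions on $f$, and [7] gives minimax rates for particular divergences.

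We show that the error is governed by a weighted supremum norm of $f$, with one explicit weight for leakage and another for utility. Wherever [1, Thm. 1] applies, the new bounds are smaller by a factor of order at least $1/m$. They also apply to non-Lipschitz $f$ and to $m=0$. We prove matching lower bounds for each $f$ and each confidence level $1-\beta\ge7/8$, against all estimators. When $|\mathcal S|>|\mathcal X|$, the two leakage bounds differ by a factor $\sqrt{|\mathcal S|/|\mathcal X|}$, which we leave open. We then turn to the uniform guarantees of [1, Thm. 2] and remove the need for prior bounds on the marginals.

Section II fixes notation and introduces a confidence region. Sections III-A and III-B contain the pointwise and uniform results. Longer proofs are in the appendices.

## II. Problem Setup and Preliminaries

### A. Privacy-Utility Trade-Offs

Let $k=|\mathcal S|\ge2$, $d=|\mathcal X|\ge2$ and $\ell=\min\{k,d\}$. Let $P$ be the law of $(S,X)$ and $\hat P$ the empirical distribution of $n$ i.i.d. samples. A mechanism $W$ is a channel from $\mathcal X$ to any finite set, with output $Y$, so that $S\to X\to Y$. Put
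$$\mathcal L(P,W)=I_f(P_{S,Y}),\qquad \mathcal U(P,W)=I_f(P_{X,Y}),\qquad \mathsf H(P;\epsilon)=\sup_{W:\,\mathcal L(P,W)\le\epsilon}\mathcal U(P,W).$$
Fix $\beta\in(0,1/8]$ and let $\nu=\log(1/\beta)$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide universal constants, which in particular do not depend on $f$. We set $1/0=\infty$ and omit terms $0/0$ from sums.

**Definition 1.** For $m\ge0$, let $\mathcal E_L(m)$ be the infimum of all $g$ for which some estimator $\hat{\mathcal L}(\cdot)$, computed from the samples, satisfies
$$\Pr\Big(\sup_W|\hat{\mathcal L}(W)-\mathcal L(P,W)|\le g\Big)\ge1-\beta$$
for every $P$ with $\min_sP_S(s)\ge m$. Define $\mathcal E_U(m)$ likewise, using $\mathcal U$ and $\min_xP_X(x)\ge m$.

### B. Uniform Privacy Guarantees

**Definition 2.** For a set $\mathbb Q$ of distributions containing $P$, let
$$\Delta(P,\mathbb Q;\epsilon)=\mathsf H(P;\epsilon)-\sup_W\inf_{Q\in\mathbb Q}\mathcal U(Q,W),$$
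where $W$ ranges over the mechanisms with $\mathcal L(Q,W)\le\epsilon$ for all $Q\in\mathbb Q$.

This quantity is at least the utility degradation of [1], which evaluates the max-min mechanism at $P$.

### C. Distance between the Estimated and True Distribution

Let $\Lambda(Q,Q')=\sum_z(Q(z)-Q'(z))^2/(Q(z)+Q'(z))$ be the triangular discrimination. With $\kappa=d/(d+\nu)$, let
$$V(Q,\hat P)=\sum_{s,x}\frac{(Q(s,x)-\hat P(s,x))^2}{Q(s,x)+\hat P(s,x)+\kappa(Q_X(x)+\hat P_X(x))}.$$
Define $\mathbb B(\hat P)$ as the set of distributions $Q$ with
$$\max\left\{\frac{\Lambda(Q,\hat P)}{kd+\nu},\ \frac{\Lambda(Q_S,\hat P_S)}{k+\nu},\ \frac{\Lambda(Q_X,\hat P_X)}{d+\nu},\ \frac{V(Q,\hat P)}{d+\nu}\right\}\le\frac{48}n.\tag{1}$$

**Lemma 1.** *For every $P$, $\Pr(P\in\mathbb B(\hat P))\ge1-\beta$.*

By Cauchy–Schwarz, for real $u_x$ and positive $v_x$,
$$\sum_y\frac{(\sum_xW(y|x)u_x)^2}{\sum_xW(y|x)v_x}\le\sum_x\frac{u_x^2}{v_x}.\tag{2}$$
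Hence no numerator in (1) increases when $X$ is replaced by $Y$.

### D. $f$-Informations

Let $f:[0,\infty)\to\mathbb R$ be convex, continuous and not affine, with $f(1)=0$. For a cell $(u,y)$ of a joint distribution $A$, write $a$ for its mass, $p$ and $q$ for the marginal masses of $u$ and $y$, and $t=a/(pq)$ for its likelihood ratio. Then $I_f(A)=\sum pq\,f(t)$.

Adding $f(0)(t-1)$ to $f$ does not change $I_f$, so we **assume $f(0)=0$**. The function
$$\phi(t)=f(t)/t$$
is then nondecreasing, $\phi(1)=0$, and $I_f(A)=\sum a\,\phi(t)$. Such sums run over the cells with $a>0$. We write $f'$ for the right derivative.

Let $\pi_j(t)=\min\{t,1,j/t\}$. For $A=P_{S,Y}$, inequality (2) gives
$$\sum at\le\sum_{s,x}\frac{P(s,x)^2}{P_S(s)P_X(x)}\le\ell.$$
Therefore
$$\sum\frac a{\pi_\ell(t)}\le\sum a\Big(\frac1t+1+\frac t\ell\Big)\le3.\tag{3}$$
Taking $S=X$ shows that (3) holds for $P_{X,Y}$ with $\pi_d$.

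## III. Main Results

### A. Pointwise Privacy Guarantees

Call $e:(0,\infty)\to(0,\infty)$ a *profile* if $e(t')\le e(t)\max\{t/t',t'/t\}$ for all $t,t'$. Sums, minima and square roots of profiles are profiles. We use
$$e_L(t)=\min\left\{\pi_\ell(t),\sqrt{\frac{kd\min\{t,1/t\}+\nu\,\pi_\ell(t)}n}\right\},$$
$$e_U(t)=\min\left\{\pi_d(t),\sqrt{\frac{(d+\nu)\,\pi_d(t)}n}\right\}\quad(t\ge1),$$
with $e_U(t)=t\,e_U(1)$ for $t<1$. For $T\in[1,\infty]$, the rates are
$$R_L(T)=\sup_{0<t\le T}|\phi(t)|\,e_L(t),\qquad R_U(T)=\sup_{1\le t\le T}\phi(t)\,e_U(t).$$

The upper bound rests on two lemmas. Given a second joint distribution $\hat A$ with cell data $\hat a,\hat p,\hat q,\hat t$, put $\delta_a=|a-\hat a|/(a+\hat a)$. Define $\delta_p$ and $\delta_q$ in the same way, and let $\delta=\max\{\delta_a,\delta_p,\delta_q\}\le1$. Set
$$\Sigma_e(A,\hat A)=\sum\frac{\delta a}{e(t)}+\sum\frac{\delta\hat a}{e(\hat t)}.$$

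**Lemma 2.** *For every profile $e$,*
$$|I_f(A)-I_f(\hat A)|\lesssim\Sigma_e(A,\hat A)\,\sup_{t>0}|\phi(t)|e(t).$$

**Lemma 3.** *If $P\in\mathbb B(\hat P)$, then for every $W$,*
$$\Sigma_{e_L}(P_{S,Y},\hat P_{S,Y})\lesssim1,\qquad\Sigma_{e_U}(P_{X,Y},\hat P_{X,Y})\lesssim1.$$

Like [1, Lemma 1], Lemma 2 compares the two informations cell by cell. The gain comes from charging each cell according to its own likelihood ratio, since by (3) extreme ratios carry little mass.

**Theorem 1.** *Suppose that $P\in\mathbb B(\hat P)$, an event of probability at least $1-\beta$. Then, simultaneously for all $f$ and $W$,*
$$|\mathcal L(\hat P,W)-\mathcal L(P,W)|\lesssim R_L(2T_L),\qquad|\mathcal U(\hat P,W)-\mathcal U(P,W)|\lesssim R_U(2T_U).$$
*Here $T_L\in[1,\infty]$ is any upper bound on the likelihood ratios of $P_{S,Y}$ and $\hat P_{S,Y}$, and $T_U$ is any such bound for $P_{X,Y}$ and $\hat P_{X,Y}$.*

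*Proof.* First let $T_L=T_U=\infty$. The leakage bound follows from Lemmas 2 and 3. So does the utility bound: for $t<1$, convexity gives $|f(t)|\le f'(1)\le f(2)$, and hence $|\phi(t)|e_U(t)\le2\phi(2)e_U(2)$.

For a finite bound $T$, let $f_T=f$ on $[0,T]$ and continue it linearly with slope $f'(T)$. Replacing $f$ by $f_T$ changes neither information. Let $e$ be a profile that is nonincreasing on $[1,\infty)$, as $e_L$ and $e_U$ are. For $t>T$,
$$0\le\frac{f_T(t)}t\,e(t)\le f'(T)e(T)\le4\phi(2T)e(2T).\tag{4}$$
Now apply the first case to $f_T$. ∎

**Remark 1.** Let $m_S$ and $m_X$ be the smallest true or empirical marginal masses. One may take $T_L=1/m_S$ and $T_U=1/m_X$. If $W$ begins by merging symbols, as in [1], then $m_X$ may be computed after merging. Suppose that $f$, before normalization, is $L$-Lipschitz on the corresponding interval. Continuing it linearly with its left derivative gives $|\phi|\le2L$, so the two errors are
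$$\lesssim L\sqrt{(kd+\nu)/n}\qquad\text{and}\qquad\lesssim L\sqrt{(d+\nu)/n}.$$
Even this crude consequence removes the factors $1/m_S$ and $1/m_X$ from [1, Thm. 1].

The next theorem shows that these rates are optimal.

**Theorem 2.** *Let $d\ge5$. For all $n\geq1$ and $0\le m\le1/(64d)$,*
$$R_U\Big(\frac1{64m}\Big)\lesssim\mathcal E_U(m)\lesssim R_U\Big(\frac2m\Big).$$
*For all $n\ge\ell d$ and $0\le m\le1/(64k)$,*
$$\sqrt{\frac\ell k}\;R_L\Big(\frac1{64m}\Big)\lesssim\mathcal E_L(m)\lesssim R_L\Big(\frac2m\Big).$$

Thus, for $k\le d$ and $m=0$, the two sides agree up to universal constants for every $f$, and the empirical guarantees are minimax optimal. For $m>0$ the two sides also differ by a universal rescaling of $m$. If $f(2t)\le Bf(t)$ for $t\ge2$, this costs only a factor depending on $B$.

**Corollary 1.** *Fix $k\ge2$, $d\ge5$ and $\beta$, and let $n\to\infty$.*

1. *Each of $\mathcal E_L(0)$ and $\mathcal E_U(0)$ tends to zero if and only if $f(t)=o(t^2)$ at infinity.*
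2. *$\mathcal E_U(0)=O(n^{-1/2})$ if and only if $f(t)=O(t^{3/2})$ at infinity.*
3. *$\mathcal E_L(0)=O(n^{-1/2})$ if and only if $f(t)=O(t^{3/2})$ at infinity and $|f(t)|=O(t^{1/2})$ at zero.*

*Proof.* With constants depending on $k,d,\beta$, Theorem 2 gives
$$\mathcal E_L(0)\asymp\sup_{t>0}|f(t)|\min\{1,\ n^{-1/2}t^{-1/2},\ n^{-1/2}t^{-3/2},\ t^{-2}\}.$$
The same formula restricted to $t\ge1$ holds for $\mathcal E_U(0)$. As $f$ is continuous at zero, the supremum tends to $\limsup_{t\to\infty}f(t)/t^2$. Multiplied by $\sqrt n$, it increases to $\sup_t|f(t)|\min\{t^{-1/2},t^{-3/2}\}$. ∎

**Example 1.** Fix $\beta$, and let $k\le d$, $d\geq5$ and $n\ge kd$. With $\eta=\sqrt{kd/n}$,
$$e_L(t)\asymp\min\Big\{t,\eta\sqrt t,\frac\eta{\sqrt t},\frac kt\Big\},\qquad e_U(t)\asymp\min\Big\{\sqrt{\frac dn},\frac d{\sqrt{nt}},\frac dt\Big\}\quad(t\ge1).$$
Total variation has $\phi(t)=2(1-1/t)_+$. The Hellinger divergence of order $\alpha$ has $\phi(t)=(t^{\alpha-1}-1)/(\alpha-1)$, and $\alpha=2$ is $\chi^2$. Maximizing over $t$ gives the following exact orders, with constants depending on $\alpha$ and $\beta$. All rows but the last have $m=0$.

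| Measure | $\mathcal E_L$ | $\mathcal E_U$ |
|---|---|---|
| Total variation | $\sqrt{kd/n}$ | $\sqrt{d/n}$ |
| $0<\alpha<1$ | $(kd/n)^{\min\{\alpha,1/2\}}$ | $\sqrt{d/n}$ |
| $1<\alpha\le3/2$ | $\sqrt{kd/n}$ | $d^{\alpha-1/2}/\sqrt n$ |
| $3/2<\alpha\le2$ | $k^{\alpha-1}(d/n)^{2-\alpha}$ | $d/n^{2-\alpha}$ |
| $\chi^2$, with $m>0$ as in Theorem 2 | $\min\{k,\sqrt{kd/(nm)}\}$ | $\min\{d,d/\sqrt{nm}\}$ |

The bounds of [1] are infinite or inapplicable in the first four rows. In the last row they grow as $m^{-2}$, whereas the correct order is $m^{-1/2}$.

### B. Uniform Privacy Guarantees

For $r\in(0,1]$, let
$$\Omega_j(r)=\sup_{t>0}|\phi(t)|\min\{\pi_j(t),r\}.$$
In the next theorem we assume $f(t)=O(t^2)$, so that all the rates are finite.

**Theorem 3.** *(i) There is a universal $C$ such that, for all $P\in\mathbb Q$ and $\epsilon\ge0$,*
$$\Delta(P,\mathbb Q;\epsilon)\le\frac{\omega_L}{\epsilon+\omega_L}\,\mathsf H(P;\epsilon)+\omega_U\tag{5}$$
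*in each of the following cases:*

- *$\mathbb Q=\mathbb B(\hat P)$, with $\omega_L=CR_L(\infty)$ and $\omega_U=CR_U(\infty)$;*
- *$\mathbb Q$ is an $\ell_1$-ball of radius $r$, with $\omega_L=C\Omega_\ell(r)$ and $\omega_U=C\Omega_d(r)$.*

*(ii) For every $f$ and $r$ there are $P$ and $\epsilon$ with the following property. If $W$ has leakage at most $\epsilon$ throughout an $\ell_1$-ball of radius $r$ whose center is within $r/2$ of $P$, then*
$$\mathsf H(P;\epsilon)-\mathcal U(P,W)\ge\Omega_\ell(r)/17.$$
*When $k\ge d$, this matches (5) at the same $P$ and $\epsilon$ up to a universal constant.*

**Remark 2.** For $f$-informations, [1, Thm. 2 and Ex. 1] require marginals bounded below by some $m>0$, and a budget $\epsilon$ at least a multiple of $r$. Neither is needed for (5). If $\mathbb Q$ is restricted to such marginals, (4) limits the suprema defining $\omega_L$ and $\omega_U$ to $t\le2/m$. For $\chi^2$ and $\ell_1$-balls, this gives $O(r/m)$ in place of the $8r/m^2$ of [1].

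**Example 2.** Take the Hellinger divergence of order $1/2$, with fixed alphabets and fixed $\beta$. Let $r$ be a large constant times $n^{-1/2}$, so that $\|\hat P-P\|_1\le r/2$ with high probability. The construction in Appendix E with $t=r$ gives distributions $P$ and budgets $\epsilon\to2-\sqrt2$ for which the $\ell_1$-ball around $\hat P$ costs at least a constant times $\sqrt r\asymp n^{-1/4}$. Since $\mathsf H\le2$, the region $\mathbb B(\hat P)$ costs only $O(n^{-1/2})$ on the same instances. We do not claim that $\mathbb B(\hat P)$ is optimal among all design procedures.

## Appendix A: Proof of Lemma 1

Let $N$ be binomial with mean $\mu>0$, and let $\zeta=(N-\mu)^2/(N+\mu)$. The Chernoff bounds
$$\Pr(N\ge\mu+x)\le e^{-x^2/(2\mu+x)},\qquad\Pr(N\le\mu-x)\le e^{-x^2/(2\mu)}$$
give $\Pr(\zeta\ge u)\le2e^{-u/2}$, so $\mathbb Ee^{\zeta/4}\le3$. We claim that
$$\mathbb E[(N-\mu)^2e^{\zeta/8}]\le6\mu.\tag{6}$$
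For $\mu\ge1$, use Cauchy–Schwarz and $\mathbb E(N-\mu)^4\le\mu+3\mu^2$. For $\mu<1$, the event $N=0$ contributes at most $e^{1/8}\mu$. On $N\ge1$ the integrand is at most $N^2e^{N/8}\le e^N-1$, and $\mathbb E[e^N-1]\le e^{(e-1)\mu}-1\le4.6\mu$. This proves (6).

Now let $(N_i)$ be multinomial with positive means $\mu_i$, let $c_i\ge0$, and put
$$\xi_i^\pm=\frac{(N_i-\mu_i)_\pm^2}{N_i+\mu_i+c_i},\qquad J=\sum_i\frac{\mu_i}{\mu_i+c_i}.$$
By (6) and $e^x\le1+xe^x$, we have $\mathbb Ee^{\xi_i^\pm/8}\le\exp(\mu_i/(\mu_i+c_i))$.

Multinomial counts are negatively associated [8]; see [9] for a related use. Thus $\mathbb E\prod g_i(N_i)\le\prod\mathbb Eg_i(N_i)$ for nonnegative functions $g_i$ that are all nondecreasing or all nonincreasing. Since $\xi_i^+$ is nondecreasing and $\xi_i^-$ is nonincreasing in $N_i$, we get $\mathbb E\exp(\sum_i\xi_i^\pm/8)\le e^J$. By Markov's inequality, except with probability $2e^{-2\nu}$,
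$$\sum_i\frac{(N_i-\mu_i)^2}{N_i+\mu_i+c_i}\le16(J+2\nu).$$

Apply this with $c_i=0$ to the counts of $(S,X)$, $S$ and $X$, for which $J$ is at most $kd$, $k$ and $d$. Apply it once more to the joint counts with $c_{s,x}=\kappa nP_X(x)$. In that case $J\le d/\kappa=d+\nu$, and the sum dominates $nV(P,\hat P)$. Hence (1) fails at $Q=P$ with probability at most $8\beta^2\le\beta$. ∎

## Appendix B: Proof of Lemma 2

Let $R=\sup_t|\phi(t)|e(t)$, which we may assume finite. Fix a cell with $a+\hat a>0$. If $\delta\ge1/10$, the triangle inequality gives
$$|a\phi(t)-\hat a\phi(\hat t)|\le10R\delta\Big(\frac a{e(t)}+\frac{\hat a}{e(\hat t)}\Big),$$
where a term of zero mass is omitted.

If $\delta<1/10$, all six masses are positive and
$$|\log(\hat t/t)|\le3\log\frac{1+\delta}{1-\delta}<\log2.$$
So $\hat t\in[t/2,2t]$ and $|\hat t-t|\lesssim\delta t$. On $[t/4,4t]$, the profile property gives $|f|\le16tR/e(t)$. By convexity, $f$ is then $128R/e(t)$-Lipschitz on $[t/2,2t]$. Hence
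$$|\phi(\hat t)-\phi(t)|\le\frac{|f(\hat t)-f(t)|+|\phi(t)||\hat t-t|}{\hat t}\lesssim\frac{\delta R}{e(t)}.$$
Since $|a-\hat a|\lesssim\delta a$, we obtain $|a\phi(t)-\hat a\phi(\hat t)|\lesssim R\delta a/e(t)$. Summing over the cells proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Condition (1) is symmetric in the two distributions, so it suffices to bound $\sum\delta a/e(t)$.

**Leakage.** Write $\pi=\pi_\ell(t)$ and $\psi=(kd\min\{t,1/t\}+\nu\pi)^{-1/2}$. Then $1/e_L(t)\le1/\pi+\sqrt n\,\psi$. By (3), it remains to prove
$$\sum a\psi\,(\delta_a+\delta_p+\delta_q)\lesssim n^{-1/2}.$$
From (1) and (2),
$$\sum a\delta_a^2\le\frac{48(kd+\nu)}n,\qquad\sum a\delta_p^2\le\frac{48(k+\nu)}n,\qquad\sum a\delta_q^2\le\frac{48(d+\nu)}n.$$
We have $kd\min\{t,1/t\}\ge\max\{k,d\}\,\pi$ for all $t$, and $kd\min\{t,1/t\}=kd\,\pi$ for $t\le1$. So (3) gives
$$\sum a\psi^2\le\frac3{\max\{k,d\}+\nu},\qquad\sum_{t\le1}a\psi^2\le\frac3{kd+\nu}.\tag{7}$$
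By Cauchy–Schwarz, each of $\sum a\psi\delta_p$, $\sum a\psi\delta_q$ and $\sum_{t\le1}a\psi\delta_a$ is at most $12/\sqrt n$.

Cells with $\hat q>3q$ have $\delta_a\le1<2\delta_q$, so they are also controlled. Let $\sum'$ run over the remaining cells, where $t>1$ and $\hat q\le3q$. On these,
$$\big(a+\hat a+\kappa(q+\hat q)\big)\frac{a^2}{(a+\hat a)^2}\le a+4\kappa q.$$
Cauchy–Schwarz and (2) therefore give
$$\Big({\sum}'a\psi\delta_a\Big)^2\le V(P,\hat P)\,{\sum}'(a+4\kappa q)\psi^2.$$
Since $\psi^2\le t/(kd)$ on these cells and $\sum qt=\sum a/p\le k$, we have $\kappa\sum'q\psi^2\le1/(d+\nu)$. Together with (1) and (7), this bounds the right side by $48\cdot7/n$.

**Utility.** Now $a=P_X(x)W(y|x)$, so $\delta_a=\delta_p$. By (1) and (2), both $\sum a\delta^2$ and $\sum pq\,\delta^2$ are at most $96(d+\nu)/n$. By (3) and Cauchy–Schwarz,
$$\sum_{t\ge1}\frac{\delta a}{e_U(t)}\le3+\Big(\frac{3n}{d+\nu}\sum a\delta^2\Big)^{1/2}\lesssim1.$$
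Finally,
$$\sum_{t<1}\frac{\delta a}{e_U(t)}=\frac{\sum_{t<1}pq\,\delta}{e_U(1)}\le\frac{\min\{1,\sqrt{96(d+\nu)/n}\}}{e_U(1)}\lesssim1.\qquad∎$$

## Appendix D: Proof of Theorem 2

For the upper bounds, use the empirical information computed with $f_{1/m}$, where $f_\infty=f$. The true likelihood ratios are at most $1/m$, so the true information is unchanged. Theorem 1 with $T_L=T_U=\infty$ and (4) give the claim.

The lower bounds use the methods of Le Cam and Assouad [10, Ch. 2], with paired perturbations in the spirit of [11]. Write $d_H$ for the Hamming distance and $T=1/(64m)$.

**Lemma 4.** *Let $(P_\sigma)_{\sigma\in\{\pm1\}^K}$ lie in the class defining $\mathcal E_L(m)$, and let $h=\min\{K,\max\{2,\lceil K/8\rceil\}\}$. Suppose that*
$$\sum_{s,x}\Big(\sqrt{P_\sigma(s,x)}-\sqrt{P_{\sigma'}(s,x)}\Big)^2\le\frac DK\,d_H(\sigma,\sigma'),\qquad D\le\min\Big\{1,\frac{K+\nu}{128n}\Big\}.$$
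*If $\sup_W|\mathcal L(P_\sigma,W)-\mathcal L(P_{\sigma'},W)|\ge G$ whenever $d_H(\sigma,\sigma')\ge h$, then $\mathcal E_L(m)\ge G/2$. The same holds for utility.*

*Proof.* Suppose that an estimator achieves error $g<G/2$. We use Le Cam's inequality: if $B=\sum\sqrt{QQ'}$, then the $n$-fold products of $Q$ and $Q'$ satisfy $\mathrm{TV}\le\sqrt{1-B^{2n}}$.

First let $K\le16\nu$. The success events for $\sigma$ and $-\sigma$ are disjoint, and $B\ge1-D/2\ge e^{-D}$. Hence
$$2e^{-\nu}\ge1-\mathrm{TV}\ge\tfrac12e^{-2nD}>\tfrac12e^{-\nu/3},$$
which contradicts $\nu\ge\log8$.

Now let $K>16\nu$, so that $h=\lceil K/8\rceil$. Neighboring indices have $\mathrm{TV}\le\sqrt{nD/K}\le1/10$. By Assouad's lemma, every estimator $\hat\sigma$ has $\mathbb E_\sigma d_H(\hat\sigma,\sigma)\ge\frac K2(1-\frac1{10})$ for some $\sigma$. Choose $\hat\sigma$, whenever possible, so that $\mathcal L(P_{\hat\sigma},\cdot)$ is uniformly within $g$ of the estimate. On success $d_H(\hat\sigma,\sigma)<h$, so the expected distance is at most $h-1+\beta K\le K/4$. This is again a contradiction. ∎

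**Step 1: Utility.** Let $K=\lfloor(d-1)/2\rfloor\ge2$. Then $2\le h\le d\le T$ and $h\asymp d$. Fix $t\in[h,T]$ and set
$$p=\frac1{32t},\qquad\theta=\min\Big\{\frac12,\sqrt{\frac{t(K+\nu)}{128hn}}\Big\}.$$
Form $K$ pairs of public symbols, and give pair $i$ the masses $p(1+\theta\sigma_i)$ and $p(1-\theta\sigma_i)$. The one or two spare symbols share the remaining mass equally, each receiving at least $1/4$. All masses are at least $m$. The distance condition of Lemma 4 holds with $D=4Kp\theta^2\le h\theta^2/t$.

Given $\sigma,\sigma'$ at distance at least $h$, select $h$ pairs on which they differ. Define a mechanism with outputs $0,1,\dots,h$ as follows.

- In the $i$th selected pair, the symbol that is heavier under $\sigma$ goes to output $i$.
- Its partner goes to a uniform element of $\{1,\dots,h\}$.
- Every other symbol goes to a uniform element of $\{1,\dots,h\}$ with probability $(h/t-2hp)/(1-2hp)$, and to $0$ otherwise.

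Under both distributions, each nonzero output has probability $1/t$. In $\mathcal U=\sum_xP_X(x)D_f(W(\cdot|x)\|P_Y)$, the first two types of symbol have divergences $\phi(t)$ and $\phi(t/h)$. The third type contributes equally under both distributions. So the utilities differ by $2hp\theta(\phi(t)-\phi(t/h))$, and Lemma 4 gives
$$\phi(t)-\phi(t/h)\lesssim\frac{\mathcal E_U(m)}{e^*(t)},\qquad e^*(t)=\min\Big\{\frac dt,\sqrt{\frac{d(d+\nu)}{nt}}\Big\}\ge e_U(t).$$

Apply this at $t,t/h,t/h^2,\dots$ while the argument is at least $h$. Bound the leftover value of $\phi$ by $\phi(h)=\phi(h)-\phi(1)$. Since $\sqrt t\,e^*(t)$ is nonincreasing and $h\ge2$, the bounds sum geometrically, and $\phi(t)e^*(t)\lesssim\mathcal E_U(m)$. For $1\le t<h$, we have $\phi(t)e_U(t)\le\phi(h)e_U(h)$. This proves the utility bound.

**Step 2: A family for leakage.** Write $\mathcal E=\mathcal E_L(m)$ and $\pi=\pi_\ell$. Let $e$ be $e_L$ with $k$ replaced by $\ell$, so that $e\ge\sqrt{\ell/k}\,e_L$. It suffices to show that $|\phi(t)|e(t)\lesssim\mathcal E$ for $t\le T$.

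In the family below, some public symbols reveal $S$. A mechanism can use them to amplify a perturbation hidden in the other symbols.

Fix $1\le\tau\le2T$ and $0\le u<v\le\tau$. Put
$$k_0=\lfloor\min\{\ell/2,d/4\}\rfloor,\qquad d_0=\lfloor d/4\rfloor,\qquad b=\min\{\lfloor\tau\rfloor,k_0\},$$
and let $k_1=\lfloor k_0/b\rfloor$ and $d_1=\lfloor d_0/b\rfloor$. Take $b$ disjoint complete bipartite graphs, each with $k_1$ left and $d_1$ right vertices. The total number of edges is $K=bk_1d_1$, and
$$\frac{\pi(\tau)}8\le\frac b\tau\le\pi(\tau),\qquad K\asymp\frac{\ell d}{\tau\pi(\tau)}.\tag{8}$$

Let $p=1/(2\tau k_1)$, $q=1/(2\tau d_1)$ and $w=pq$. Each left vertex $i$ has two private symbols $s_i,\bar s_i$, of masses $p$ and $\bar p=1/(bk_1)-p\ge p$. Each right vertex $j$ has two public symbols $x_j^+,x_j^-$. Each private symbol $s$ also has its own public symbol $z_s$. This uses at most $\ell$ private and $d$ public symbols.

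For signs $\sigma_{ij}$ on the edges, define
$$P_\sigma(s_i,x_j^{\sigma_{ij}})=P_\sigma(\bar s_i,x_j^{-\sigma_{ij}})=vw,\qquad P_\sigma(s_i,x_j^{-\sigma_{ij}})=P_\sigma(\bar s_i,x_j^{\sigma_{ij}})=uw.$$
Call the first two cells *favored* by $\sigma$. Place the rest of the mass of $s$ on $(s,z_s)$. This remainder does not depend on $\sigma$. Since $2\tau wd_1=p$, it is at least $d_1(2\tau-u-v)w$.

Let $W_\sigma$ release every $x_j^\pm$ unchanged. From $z_s$, it sends mass $(2\tau-u-v)w$ to each of the $d_1$ outputs $x$ such that $(s,x)$ is favored by $\sigma$. The rest goes to one extra output, whose column does not depend on the signs.

Under any $P_{\sigma'}$, each output $x_j^\pm$ has mass $2\tau wk_1=q$. On an edge where $\sigma'$ agrees with $\sigma$, each of the two rows has entries $uw$ and $(2\tau-u)w$. On an edge where they disagree, the entries are $vw$ and $(2\tau-v)w$. By convexity, row $\bar s_i$ contributes at least as much in the first case as in the second. Row $s_i$ contributes exactly $w\Gamma$ more, where
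$$\Gamma=f(u)-f(v)+f(2\tau-u)-f(2\tau-v)\ge0.$$
Therefore
$$\mathcal L(P_\sigma,W_\sigma)-\mathcal L(P_{\sigma'},W_\sigma)\ge d_H(\sigma,\sigma')\,w\Gamma.$$

To use all $k$ private symbols, repeatedly split a heaviest one into two identical halves. This changes neither leakages nor Hellinger distances. Since $p\ge1/(2\max\{\ell,\tau\})$, all private masses remain at least $1/(2\max\{k,\tau\})\ge m$.

We have $Kw=b/(4\tau^2)$, so we may take $D=4Kw(\sqrt v-\sqrt u)^2\le\pi(\tau)(\sqrt v-\sqrt u)^2/\tau$. By (8), $(K+\nu)/n\gtrsim e(\tau)^2/\pi(\tau)$. Put $\theta_\tau=c\,e(\tau)/\pi(\tau)$ for a sufficiently small universal $c\le1/2$. As $h\ge K/8$, Lemma 4 yields
$$\sqrt v-\sqrt u\le\theta_\tau\sqrt\tau\quad\Longrightarrow\quad\frac{\pi(\tau)}\tau\,\Gamma\lesssim\mathcal E.\tag{9}$$

**Step 3: Ratios $t\le1$.** Take $\tau=1$, for which $\Gamma\ge f(u)-f(v)+(v-u)f'(1)$. Divide $[0,\sqrt t]$ into $\lceil\sqrt t/\theta_1\rceil$ equal intervals $[\sqrt u,\sqrt v]$, and sum (9) over them. This gives
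$$-f(t)+tf'(1)\lesssim\mathcal E\Big(1+\frac{\sqrt t}{e(1)}\Big)\lesssim\frac{\mathcal E\,t}{e(t)},$$
where the last step uses $e(t)\le\min\{t,\sqrt t\,e(1)\}$. Both terms on the left are nonnegative. Hence $|\phi(t)|e(t)\lesssim\mathcal E$ for $t\le1$, and $f'(1)e(1)\lesssim\mathcal E$.

**Step 4: Ratios $1\le t\le T$.** Take $\tau=2t$, $v=t$ and $\sqrt u=\sqrt v-\theta_\tau\sqrt\tau$. Then $v-u\ge\theta_\tau\tau/2$ and $\Gamma\ge(v-u)(f'(3t)-f'(t))$. So (9) gives $f'(3t)-f'(t)\lesssim\mathcal E/e(t)$. Telescoping and using Step 3,
$$\phi(t)\le f'(t)\lesssim\mathcal E\sum_{j\ge0:\,3^j\le t}\frac1{e(3^j)}.$$
It follows that $\phi(t)\tilde e(t)\lesssim\mathcal E$ for any $\tilde e\lesssim e$ such that $\sqrt t\,\tilde e(t)$ is nonincreasing on $[1,\infty)$.

If $\ell\le4$, take $\tilde e(t)=\min\{1/t,\sqrt{(d+\nu)/(nt)}\}\asymp e(t)$, which finishes the proof.

If $\ell\ge5$, take $\tilde e(t)=\min\{\ell/t,\sqrt{\ell d/(nt)}\}$, which is at most $e(t)$ because $n\ge\ell d$. We have
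$$e(t)\le\tilde e(t)+\min\Big\{\pi(t),\sqrt{\nu\pi(t)/n}\Big\}.$$
For the last term, run Step 1 on $\ell$ symbols with $S=X$, so that $\mathcal L=\mathcal U$. Split one spare private symbol into $k-\ell+1$ identical copies, each of mass at least $1/(4k)\ge m$. The family then lies in the class defining $\mathcal E$, and Step 1 gives
$$\phi(t)\min\Big\{\pi(t),\sqrt{(\ell+\nu)\pi(t)/n}\Big\}\lesssim\mathcal E.$$
Adding the two bounds completes the proof. ∎

## Appendix E: Proof of Theorem 3

**Part (i).** We first check that, for all $Q\in\mathbb Q$ and all $W$,
$$|\mathcal L(Q,W)-\mathcal L(P,W)|\le\omega_L,\qquad|\mathcal U(Q,W)-\mathcal U(P,W)|\le\omega_U.\tag{10}$$
For $\mathbb B(\hat P)$, compare each of $P$ and $Q$ with $\hat P$ by Theorem 1, whose proof uses only (1).

For the $\ell_1$-ball, apply Lemma 2 with $e=\min\{\pi_\ell,r\}$. Data processing gives $\sum a\delta\le3\|P-Q\|_1\le6r$. By (3), $\sum\delta a/e(t)\le3+6$, and the same bound holds with $P$ and $Q$ exchanged. This proves the leakage inequality. The utility inequality is its special case $S=X$.

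Next we use the standard erasure argument; see, e.g., [12]. Given $W$ with $\mathcal L(P,W)\le\epsilon$, independently replace its output by a new symbol with probability $\omega_L/(\epsilon+\omega_L)$. This multiplies every $f$-information by $\epsilon/(\epsilon+\omega_L)$. By (10), throughout $\mathbb Q$ the new mechanism has leakage at most $\epsilon$ and utility at least
$$\frac\epsilon{\epsilon+\omega_L}\,\mathcal U(P,W)-\omega_U.$$
Taking the supremum over $W$ gives (5).

**Part (ii).** For a distribution $\mu$ on at most $\ell$ symbols, let $Q$ be the law of $S=X\sim\mu$. For $\lambda\in[0,1]$, put
$$P=(1-\lambda)Q+\lambda\,\mu\otimes\mu,\qquad\epsilon=I_f(P).$$
The identity mechanism is feasible for $P$, so $\mathsf H(P;\epsilon)=I_f(Q)$ by data processing. If $\|P-Q\|_1\le r/2$, the ball contains $Q$. Every admissible $W$ then satisfies
$$\mathcal U(P,W)=\mathcal U(Q,W)=\mathcal L(Q,W)\le\epsilon,$$
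so it loses utility at least $I_f(Q)-I_f(P)$. For each $t>0$ we choose $\mu$ and $\lambda$ so that this loss is at least $|\phi(t)|\min\{\pi_\ell(t),r\}/16$.

- For $t\ge\ell$, give $\mu$ a total of $\ell-1$ atoms of mass $1/t$, and one atom with the remaining mass. Then $I_f(Q)\ge\pi_\ell(t)\phi(t)/2$ and $\|Q-\mu\otimes\mu\|_1\le4\pi_\ell(t)$. Take $\lambda=\min\{1,r/(8\pi_\ell(t))\}$. The marginals are fixed, so convexity bounds the loss below by $\lambda I_f(Q)$, which suffices.
- For $1\le t<\ell$, use the construction for $t=\ell$ and the monotonicity of $\phi$.
- For $t<1$, let $\mu$ be uniform on two symbols and $\lambda=\min\{t,r\}/2$. Then $\|P-Q\|_1=\lambda$, and the loss is
$$\tfrac12\big(f(2)-f(2-\lambda)-f(\lambda)\big)\ge\tfrac12\lambda|\phi(\lambda)|\ge\tfrac14|\phi(t)|\min\{t,r\}.$$

Choosing $t$ that nearly attains $\Omega_\ell(r)$ proves the lower bound. Finally, (10) for the identity mechanism gives $\mathsf H(P;\epsilon)=I_f(Q)\le\epsilon+\omega_L$. The right side of (5) is therefore at most $\omega_L+\omega_U$, which equals $2C\Omega_\ell(r)$ when $k\ge d$. ∎
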